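\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[margin=2.75cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Universality of Simpson Conversion]{Universality of Simpson Conversion \\ in $\mathbf{2\times 2\times\cdots\times 2}$ Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Simpson conversion occurs when binary tables inducing one triangulation of the cube have a sum inducing another. Linusson and Stamps showed that a parity rule governs the three-dimensional case. We prove that in higher dimensions, conversions encode arbitrary systems of strict polynomial inequalities. Deciding whether a conversion exists is therefore hard for the existential theory of the reals, and the sample size needed to exhibit one is, in the worst case, triply exponential in the dimension. We also characterise the families of Simpson reversals that two tables can exhibit at once.
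\end{abstract}

\maketitle

\section{Introduction}

Two binary variables can be positively associated in each of two populations and negatively associated in their union. In terms of $2\times2$ tables, the inequalities
$$F_{00}F_{11}>F_{01}F_{10}\quad\text{and}\quad G_{00}G_{11}>G_{01}G_{10}$$
do not prevent the opposite inequality from holding for $F+G$. This is Simpson reversal, better known as Simpson's paradox \cite{Simpson}.

For $n$ binary variables, the sign of the association is replaced by the triangulation of the $n$-cube that the logarithms of the entries induce. Such triangulations were proposed in \cite{BPS} to describe how genetic loci interact. \cite{LS} asked how they can change under pooling, and called two tables inducing $A$ whose sum induces $B$ a \emph{Simpson conversion} from $A$ to $B$. For $n=3$ they found a parity obstruction, and showed by a random search for examples that there is no other. They then asked how this extends to higher dimensions. The $4$-cube already has $87{,}959{,}448$ regular triangulations \cite{HSYY}, so one cannot expect a list, but one could still hope for a rule.

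We show that the obstruction has a complete generalisation and that the characterisation does not. Theorem~\ref{thm:order} says that a family of reversals can occur simultaneously if and only if the cells of the table admit a certain linear order. A conversion, however, also specifies which associations do \emph{not} reverse. Our main result, Theorem~\ref{thm:main}, says that this makes the problem universal. Given a set $S$ defined by strict integer polynomial inequalities and a number $k\ge2$ of tables, we construct $A$ and $B$ whose space of conversions is homotopy equivalent to $S\times O(k-1)$. For two tables, this is two copies of $S$. The number of cells is nearly linear in the length of the inequalities.

It follows that deciding whether a conversion exists is hard for the existential theory of the reals. Unless $\mathrm{P}=\mathrm{NP}$, no criterion can be checked in time polynomial in the number $N=2^n$ of cells. We also determine, unconditionally, how elusive a feasible conversion can be. In the worst case, both the sample size needed to exhibit it and the reciprocal of its probability are
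$$2^{2^{N^{1+o(1)}}}.$$

The model for these statements is the universality theorem for point configurations \cite{Mnev,Shor} and its consequences for integer coordinates \cite{GPS}. A different, linear kind of universality is known for three-way tables with fixed margins \cite{DO}. For several other extensions of Simpson's paradox, \cite{Saari} showed that every conceivable pattern occurs. We know of no earlier universality or hardness theorem for Simpson conversion.

Section~\ref{S:rev} fixes notation and treats simultaneous reversals. Section~\ref{S:net} introduces networks of comparisons between stratified rates, and Section~\ref{S:corr} turns networks into pairs of triangulations. The main theorem is proved in Section~\ref{S:main}. Section~\ref{S:freq} deals with sample sizes, frequencies, and open questions.

\section{Simultaneous Simpson Reversals}\label{S:rev}

Write $Q_n=\{0,1\}^n$, regarded also as the graph of the cube, and $\R_+=(0,\infty)$. A \emph{table} is a function $F:Q_n\to\R_+$. A height function $f:Q_n\to\R$ induces a subdivision of the cube whose \emph{pieces} are the sets $\{x : f(x)=\psi(x)\}$, where $\psi$ is affine and $\psi\ge f$ on $Q_n$. It is a \emph{triangulation} if every piece is affinely independent, so all our triangulations are regular. The table $F$ induces the subdivision given by $\ln F$.

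We use some standard facts from \cite{DRS}. The subdivision depends only on the signs of $\gamma\cdot f$, where $\gamma$ ranges over the \emph{circuits}, that is, the minimal affine dependencies of $Q_n$. The heights inducing a given triangulation form an open convex cone, defined by strict inequalities of this kind. By Cramer's rule, circuits can be scaled to be integer vectors with $\|\gamma\|_1\le(n+2)!$.

A \emph{square} is a $2$-dimensional face of the cube. In a square with diagonals $xy$ and $uv$, we say that $f$ \emph{selects} $xy$ if $f_x+f_y>f_u+f_v$, and that a table $F$ does so if $\ln F$ does. The selected diagonal is an edge of the induced subdivision, and it records the sign of a conditional association.

\begin{definition}
For triangulations $A$ and $B$, let $\cC_k(A,B)$ be the set of $k$-tuples of tables $(F^1,\dots,F^k)$ such that each $F^s$ induces $A$ and $H=F^1+\dots+F^k$ induces $B$. Let $\cD_k(A,B)\supseteq\cC_k(A,B)$ be the set where we require only that each $F^s$ selects the face diagonals of $A$ and that $H$ selects those of $B$.
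\end{definition}

The Simpson conversions of \cite{LS} are the elements of $\cC_2(A,B)$ with $A\neq B$. By a \emph{reversal} we mean a square with one diagonal marked \emph{inner} and the other \emph{outer}. Tables $F$ and $G$ \emph{exhibit} it if both select the inner diagonal and $F+G$ selects the outer one. The necessity in the next theorem is essentially \cite[Lemma~5.1]{LS}.

\begin{theorem}\label{thm:order}
A family of reversals is exhibited by some pair of tables if and only if $Q_n$ has a linear order in which the first and last vertices of each square in the family are the ends of its outer diagonal.
\end{theorem}

\begin{proof}
Suppose $F$ and $G$ exhibit the family, and put $p=F/(F+G)$. If $xy$ is inner and $uv$ is outer, then
\begin{equation}\label{E:pq}
p_xp_y>p_up_v\quad\text{and}\quad(1-p_x)(1-p_y)>(1-p_u)(1-p_v).
\end{equation}
So the affine function $t\mapsto(t-p_x)(t-p_y)-(t-p_u)(t-p_v)$ is positive at $0$ and $1$, and hence at $p_x$ and $p_y$. Thus $p_x$ and $p_y$ lie strictly between $p_u$ and $p_v$. Order $Q_n$ by $p$, breaking ties arbitrarily.

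Conversely, number the vertices $1,\dots,N$ in the given order, and put $p_N=1/3$ and $p_i=p_{i+1}^2$. If $x$ and $y$ lie between $u$ and $v$, with $u<v$, then $p_xp_y\ge p_u>p_up_v$ and $p_x+p_y\le2p_v^2<p_v$. These give \eqref{E:pq}. For small $\eps>0$, the tables $F=p^{1-\eps}$ and $G=(1-p)p^{-\eps}$ select every inner diagonal, and their sum $p^{-\eps}$ selects every outer one.
\end{proof}

In such an order, the two neighbours of a vertex $x$ in a reversed square lie on opposite sides of $x$ exactly when $x$ is on the inner diagonal. This gives the following, whose case $q=3$ is the parity obstruction of \cite{LS}.

\begin{corollary}\label{cor:parity}
Suppose two tables exhibit reversals on the $q$ squares at a vertex $x$ spanned by cyclically consecutive members of a list of $q$ directions. Then $x$ lies on an even number of the inner diagonals. \qed
\end{corollary}

\section{Networks of Comparisons}\label{S:net}

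Suppose several groups of patients are compared on several outcomes, and each group is a mixture of $k\ge 2$ strata. The pooled rate of an outcome in a group is a weighted average of its rates in the strata. The weights depend on the group but not on the outcome. We now formalise this, with colours standing for outcomes.

Let $E=\{p\in\R^k:\sum p_s=1\}$ and $\Delta=E\cap\R_+^k$, and let $\one=(1,\dots,1)$. Inequalities between vectors are meant in every coordinate.

\begin{definition}
A \emph{network} $\cN$ is a finite directed graph whose nodes are coloured and partitioned into \emph{groups}. No group has two nodes of the same colour. Each edge joins two distinct nodes of the same colour and is either \emph{plain}, written $u\to u'$, or \emph{reversing}, written $u\Rightarrow u'$. The \emph{size} of $\cN$ is its number of nodes and edges.

A \emph{realisation} assigns a point $p_v\in\Delta$ to each group $v$ and a vector $\ell_u\in\R^k$ to each node $u$. Writing $p_u$ for the point of the group of $u$, and $z_u=\ell_u\cdot p_u$, we require
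\begin{align*}
\ell_u<\ell_{u'}\text{ and }z_u<z_{u'}&\quad\text{if }u\to u',\\
\ell_u<\ell_{u'}\text{ and }z_u>z_{u'}&\quad\text{if }u\Rightarrow u'.
\end{align*}
The space of realisations is $\cR_k(\cN)$. The network is \emph{consistent} if it is acyclic and stays acyclic when all reversing edges are turned around.
\end{definition}

Consistency means that the nodes have a numbering $\alpha$ satisfying the inequalities required of $\ell$, and a numbering $\beta$ satisfying those required of $z$.

\begin{example}\label{ex:few}
A consistent network with colours $1,\dots,k-1$ always has a realisation. For each colour $c$, choose the $c$th coordinates of the points to be small and ordered as $\beta$ orders the nodes of colour $c$. For these nodes put $\ell_u=e_c+\eps\alpha(u)\one$, with $\eps>0$ small. We will see that $k$ colours already give universality.
\end{example}

The next lemma is standard. Applying it will be called \emph{eliminating} the variables in the second factor.

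\begin{lemma}\label{lem:convex}
If $W\subseteq\R^a\times\R^b$ is open and its projection to $\R^a$ has convex fibres, then the projection is a homotopy equivalence onto its image.
\end{lemma}

\begin{proof}
The projection has constant local sections. A partition of unity combines them into a global section, onto which $W$ retracts along line segments.
\end{proof}

Let $u$ be joined to $u_1,\dots,u_t$ by edges of the same kind and direction. To \emph{split} these edges, replace them by edges $um,mu_1,\dots,mu_t$ of that kind and direction, where $m$ is a new node alone in its group. For $t=1$ this subdivides an edge.

\begin{lemma}\label{lem:split}
Splitting preserves consistency, and forgetting $m$ is a homotopy equivalence between the spaces of realisations.
\end{lemma}

\begin{proof}
In either orientation, a directed cycle through $m$ would give one in the original network. For suitable signs $\delta,\delta'\in\{\pm1\}$, the new conditions are
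$$\delta\ell_u<\delta\ell_m<\delta\ell_{u_i}\quad\text{and}\quad\delta'z_u<\delta'\ell_m\cdot p_m<\delta'z_{u_i}\qquad(1\le i\le t).$$
They imply the old conditions. Given a realisation of the old network, the first set of conditions confines $\ell_m$ to a nonempty open box, and the second is linear in $p_m$ for fixed $\ell_m$.

We claim that every $\ell_m$ in the box admits some $p_m$. Let $i$ minimise $\delta'z_{u_i}$. The numbers $\ell_m\cdot p_u-z_u$ and $\ell_m\cdot p_{u_i}-z_{u_i}$ have opposite signs. So the range of $\ell_m$ on $\Delta$ contains a number above $\min(z_u,z_{u_i})$ and a number below $\max(z_u,z_{u_i})$. Being an interval, it contains a number strictly between $z_u$ and $z_{u_i}$, as claimed. Now eliminate $p_m$ and then $\ell_m$.
\end{proof}

\section{The Correspondence Between Networks and Triangulations}\label{S:corr}

We will draw a network in a cube so that its edges become squares, and then arrange that only those squares affect the triangulation. The drawing uses the routing theorem of \cite{Benes}: every permutation of $Q_b$ is a product of $2b-1$ permutations, each changing at most one coordinate of every point. The factors can be found in time polynomial in $2^b$.

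\begin{lemma}\label{lem:embed}
Fix $D$. Let $\Gamma$ be a loopless multigraph with at most $V\ge4$ vertices and maximum degree at most $D$. In polynomial time, one can replace its edges by paths of length at least three so as to obtain an induced subgraph of $Q_m$, where $m=\log_2V+O(\log\log V)$.
\end{lemma}

\begin{proof}
Put $b=\lceil\log_2V\rceil+1$ and identify the vertices of $\Gamma$ with distinct points of even weight in $Q_b$. Partition the edges greedily into $2D$ matchings. For each matching, apply the routing theorem to the involution exchanging the ends of its edges. This joins the ends of each edge $e$ by a walk with at most $2b$ points, and each point lies on at most $2b$ of the walks for that matching. Shorten each walk to an induced path $R_e$.

Two edges of a matching \emph{conflict} if their paths contain equal or adjacent points. An edge conflicts with at most $4b^2(b+1)$ others. So we can label the edges by binary words of length $h=O(\log b)$, giving conflicting edges different labels.

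Let $T$ be the tree whose root $\rho$ has $2D$ children, followed by $h$ levels of binary branching, followed by a level in which every leaf is an only child. Its leaves correspond to pairs of a matching and a label, so each edge $e$ determines a leaf $t_e$. The tree is an induced subgraph of $Q_{2D+2h+1}$: use one coordinate for each choice of child at each depth, and record the choices leading to each vertex.

Replace $e=xy$ by the path in $Q_b\times T$ that descends from $(x,\rho)$ to $(x,t_e)$, follows $R_e\times\{t_e\}$, and ascends to $(y,\rho)$. These paths are internally disjoint, since edges with a common end use different children of $\rho$, and edges with a common leaf do not conflict.

It remains to check that their union is induced. Suppose $(x,t)$ and $(x',t)$ are adjacent points of the union. By parity, $x$ and $x'$ are not both vertices of $\Gamma$, so $t$ is a leaf. They then lie on the same $R_e$, where they are consecutive. Next suppose $(x,t)$ and $(x,t')$ are in the union, with $t'$ a child of $t$. If $t'$ is not a leaf, the descent through $(x,t')$ comes from $(x,t)$. If $t'$ is a leaf, the descent through $(x,t)$ continues to $(x,t')$.
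\end{proof}

The next lemma is an instance of the familiar pulling construction.

\begin{lemma}\label{lem:pull}
Suppose $U\subseteq Q_n$ contains no $3$-dimensional face. Let $K\ge(n+2)!$ be an integer, and let $w$ be zero on $U$ and take distinct positive powers of $K$ as its values elsewhere. If $f$ selects a diagonal in every square contained in $U$, then $f+tw$ induces a triangulation for all $t>K\max|f|$. For fixed $w$, this triangulation depends only on the selected diagonals, and it contains them. Its diagonals in all other squares depend only on $w$.
\end{lemma}

\begin{proof}
If a circuit $\gamma$ is not supported in $U$, the largest power of $K$ in $\gamma\cdot w$ dominates, so $|\gamma\cdot w|\ge1$. Hence the sign of every circuit on $f+tw$ is constant for $t>K\max|f|$, and the last assertion holds.

Let $X=\{w=\psi\}$ be a piece of the subdivision induced by $w$. Since $\psi\ge w\ge0$, the set $X\cap U$ is the zero set of $\psi$ on $Q_n$. It is therefore empty or a face of the cube, of dimension at most two. Every circuit in $X$ has $\gamma\cdot w=0$ and so is supported in this face. Thus $X$ is a simplex or an iterated pyramid over a square in $U$. For large $t$, the subdivision induced by $f+tw$ is obtained by subdividing each piece according to $f$ \cite[Section~2.3]{DRS}. This cuts each square in $U$ along its selected diagonal.
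\end{proof}

\begin{theorem}\label{thm:transfer}
For every $r$ there is a constant $C$ with the following property. Let $\cN$ be a consistent network with $r$ colours and size at most $M\ge4$, and let $n\ge\log_2M+C\log_2\log_2M$. Then there are triangulations $A$ and $B$ of the $n$-cube with
$$\cC_k(A,B)\simeq\cD_k(A,B)\simeq\cR_k(\cN).$$
Integer heights inducing $A$ and $B$ can be computed in time polynomial in $2^n$.
\end{theorem}

\begin{proof}
A node of degree more than four has two edges of the same kind and direction. Splitting them lowers its degree and creates a node of degree three. After at most $2M$ splittings, the multigraph that the edges form on the groups has maximum degree at most $4r$. By Lemmas~\ref{lem:split} and~\ref{lem:embed}, we may thus assume that this graph is an induced subgraph of $Q_{n-r}$ without $4$-cycles, and that every edge has an end alone in its group.

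Let $x_v\in Q_{n-r}$ be the position of the group $v$. Put $[v]=(x_v,0)\in Q_n$, and put $[u]=(x_v,e_c)$ for a node $u\in v$ of colour $c$. Let $U$ consist of all these vertices. A square in $U$ cannot use two of the first $n-r$ directions, since there are no $4$-cycles. It cannot use two of the last $r$, since no vertex of $U$ has two ones there. So $U$ contains no $3$-dimensional face. Its squares are exactly the sets $\{[v],[u],[v'],[u']\}$, where $uu'$ is an edge, $u\in v$, and $u'\in v'$.

Given $k$ tables with sum $H$, define, for $u\in v$,
\begin{equation}\label{E:dict}
p_v=\bigl(F^s_{[v]}/H_{[v]}\bigr)_{s=1}^k\quad\text{and}\quad\ell_u=\bigl(F^s_{[u]}/F^s_{[v]}\bigr)_{s=1}^k,\quad\text{so that}\quad z_u=H_{[u]}/H_{[v]}.
\end{equation}
In the square of an edge $uu'$, the table $F^s$ selects $[v][u']$ exactly when $\ell_{u,s}<\ell_{u',s}$, and $H$ selects it exactly when $z_u<z_{u'}$.

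Take numberings $\alpha$ and $\beta$ witnessing consistency. Let $f_\alpha$ equal $\alpha(u)$ at each $[u]$ and zero elsewhere, and define $f_\beta$ likewise. Let $A$ and $B$ be the triangulations that Lemma~\ref{lem:pull} gives for $f_\alpha$ and $f_\beta$, with the same $w$. The heights have $O(2^nn\log n)$ bits each.

Let $\cW$ be the set of tuples of tables for which \eqref{E:dict} is a realisation. Then $\cC_k(A,B)\subseteq\cD_k(A,B)\subseteq\cW$. The numbers $H_{[v]}$ and the entries outside $U$ are free, so $\cW$ is the product of an open orthant and the space of realisations with all $\ell_u$ positive. Adding a common multiple of $\one$ to all the $\ell_u$ preserves realisations, so positivity does not affect the homotopy type. Hence $\cW\simeq\cR_k(\cN)$.

Finally, use as coordinates the proportions $F^s_x/H_x$ and the heights $h_x=\ln H_x$, for all $x\in Q_n$. For fixed proportions, each of $\cC_k(A,B)$, $\cD_k(A,B)$, and $\cW$ is defined by strict linear inequalities in $h$. By Lemma~\ref{lem:pull}, replacing $h$ with $h+tw$ for large $t$ moves any point of $\cW$ into $\cC_k(A,B)$. Eliminating $h$ therefore gives the same image in all three cases.
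\end{proof}

\section{Simpson Conversion in Higher Dimensions}\label{S:main}

It remains to express polynomial inequalities by networks. Throughout this section $k\ge2$ is fixed, the colours are $1,\dots,k$, and implied constants may depend on $k$.

\subsection{Setup and Essential Lemmas}

A \emph{basic set} is a set
$$S=\{a\in\R_+^d:P_1(a)>0,\dots,P_t(a)>0\},$$
where the $P_i$ are nonzero integer polynomials. Its \emph{length} is $d$ plus the sum of $|c|(1+|\mu|)$ over all terms $ca^\mu$ of these polynomials. The restriction to positive variables is harmless, because writing each real variable as a difference of two positive ones preserves the homotopy type.

Let $E_0=\{y\in\R^k:\sum y_s=0\}$. Each $\lambda\in\R^k$ is uniquely $\bar\lambda+b\one$ with $\bar\lambda\in E_0$. We call $\bar\lambda$ its \emph{slope} and $b$ its \emph{intercept}, since $\lambda\cdot p=\bar\lambda\cdot p+b$ on $E$.

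\begin{definition}
A \emph{threshold system} $\Sigma$ has three kinds of unknowns: \emph{forms} $\lambda\in\R^k$, \emph{thresholds} $\zeta\in\R$, and \emph{points} $p\in E$. Forms and thresholds are coloured. The system consists of \emph{lower conditions} $\lambda\cdot p<\zeta$ and \emph{upper conditions} $\lambda\cdot p>\zeta$, where $\lambda$ and $\zeta$ have the same colour. Each point occurs in at most one condition of each colour. The \emph{size} of $\Sigma$ is its number of unknowns and conditions. Let $\cS(\Sigma)$ be the set of assignments of nonzero slopes to the forms that extend to a solution.
\end{definition}

A network evaluates each vector $\ell_u$ at only one point, and each edge compares both vectors and pooled values. The next lemma removes both restrictions.

\begin{lemma}\label{lem:threshold}
From a threshold system $\Sigma$ one can construct a consistent network $\cN$, of size linear in that of $\Sigma$, with $\cR_k(\cN)\simeq\cS(\Sigma)$. Each form is represented by a node $j$ alone in its group, and the equivalence records the slopes $\bar\ell_j$.
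\end{lemma}

\begin{proof}
For each form $\lambda$, take nodes $j$ and $j'$ with an edge $j\Rightarrow j'$. For each threshold $\zeta$, take a node $\sigma$. For each condition, take nodes $u$ and $m$ with the following edges:
\begin{align*}
\lambda\cdot p<\zeta:&\qquad j\Rightarrow u,\quad m\Rightarrow u,\quad m\to\sigma;\\
\lambda\cdot p>\zeta:&\qquad u\to j,\quad u\Rightarrow j',\quad u\Rightarrow m,\quad\sigma\to m.
\end{align*}
Nodes inherit their colours from $\Sigma$. The nodes $u$ of all conditions involving the same point $p$ form a group, whose point we also call $p$. Every other node is alone in its group. We write $\lambda$ for $\ell_j$.

Mark the nodes of lower and upper conditions by $-$ and $+$. The network is consistent, because we can number the nodes in the orders
$$\alpha:\ m_-,\,u_+,\,j,\,\sigma,\,u_-,\,m_+,\,j'\qquad\text{and}\qquad\beta:\ j',\,u_-,\,m_-,\,\sigma,\,m_+,\,u_+,\,j.$$
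We simplify $\cR_k(\cN)$ in four steps.

\emph{Step 1.} For a lower condition, the constraints involving $m$ are
$$\ell_m<\min(\ell_u,\ell_\sigma)\quad\text{and}\quad z_u<\ell_m\cdot p_m<z_\sigma,$$
with the minimum taken coordinatewise. Eliminating $\ell_m$ leaves $z_u<z_\sigma$ and $\min(\ell_u,\ell_\sigma)\cdot p_m>z_u$. Eliminating $p_m$ then leaves
\begin{equation}\label{E:link}
z_u<z_\sigma,\quad\text{and}\quad\ell_{u,s}>z_u\text{ and }\ell_{\sigma,s}>z_u\text{ for some }s.
\end{equation}
For an upper condition we get the same with all inequalities reversed.

\emph{Step 2.} Move each $\ell_\sigma$ along a line segment to $z_\sigma\one$. This fixes $z_\sigma$ and preserves \eqref{E:link} and its reverse, so it is a deformation retraction. Write $\zeta$ for $z_\sigma$, and discard $p_\sigma$, which is now free. The second part of \eqref{E:link} now says only that some coordinate of $\ell_u$ exceeds $z_u$. This is redundant, since $j\Rightarrow u$ gives $\ell_u\cdot p_j>z_j>z_u$. Its counterpart for an upper condition is also redundant, since $u\Rightarrow j'$ gives $\ell_u\cdot p_{j'}<z_{j'}<z_u$.

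\emph{Step 3.} Use $(\bar\ell_u,z_u)$ as coordinates in place of $\ell_u$, and likewise for $j'$. With the other variables fixed, the constraints on these slopes are linear, so we may eliminate them. For an upper condition, $\ell_u<\ell_{j'}$ follows from $\ell_u<\lambda<\ell_{j'}$. Moreover, a vector $\ell>\lambda$ with $\ell\cdot p=z$ exists exactly when $z>\lambda\cdot p$, and similarly for $\ell<\lambda$. What remains is
\begin{equation}\label{E:rest}
\begin{aligned}
\lambda\cdot p_{j'}&<z_{j'}<\lambda\cdot p_j&&\text{for each form},\\
\lambda\cdot p&<z_u<\min(\zeta,\lambda\cdot p_j)&&\text{for each lower condition},\\
\max(\zeta,z_{j'})&<z_u<\min(\lambda\cdot p,\lambda\cdot p_j)&&\text{for each upper condition}.
\end{aligned}
\end{equation}

\emph{Step 4.} For fixed slopes $\bar\lambda$, the system \eqref{E:rest} is linear in all the other variables jointly, so we eliminate them. The image lies in $\cS(\Sigma)$, since the first line forces $\bar\lambda\ne0$ and the other two imply the conditions of $\Sigma$.

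Conversely, take a solution of $\Sigma$ with nonzero slopes, and let $o$ be the barycentre of $\Delta$. Replace each point $p$ by $o+\eps(p-o)$, and multiply all intercepts and thresholds by $\eps$. Since $\bar\lambda\cdot o=0$, this multiplies both sides of each condition by $\eps$. Independently of $\eps$, choose $p_j,p_{j'}\in\Delta$ with $\bar\lambda\cdot p_{j'}<0<\bar\lambda\cdot p_j$, and put $z_{j'}=\frac12\bar\lambda\cdot p_{j'}$. Let $z_u$ be the midpoint of $\lambda\cdot p$ and $\zeta$. For small $\eps>0$, all points lie in $\Delta$ and \eqref{E:rest} holds. So the image is $\cS(\Sigma)$.
\end{proof}

To obtain arithmetic, we use words in the affine group of the line. The representation of polynomials by conjugates of a translation is classical, and underlies the embedding of \cite{Magnus}.

\begin{lemma}\label{lem:algebra}
From a basic set $S$ of length $L$ one can construct, in polynomial time, a threshold system $\Sigma$ of size $O(L)$ such that $\cS(\Sigma)$ is homeomorphic to $S\times GL_{k-1}(\R)\times\R^e$ for some $e$.
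\end{lemma}

\begin{proof}
Take one form $\xi_c$ of each colour $c<k$, and forms $\lambda_0,\dots,\lambda_{d+2}$ of colour $k$. We add conditions in three stages.

\emph{Coordinates.} Fix $i$ and put $(\chi_1,\dots,\chi_k)=(\xi_1,\dots,\xi_{k-1},\lambda_i)$. For each sign vector other than $\pm(+,\dots,+,-)$, take new points $p,p'$ and new thresholds $\zeta_1,\dots,\zeta_k$. Require $\chi_c\cdot p<\zeta_c<\chi_c\cdot p'$ if the $c$th sign is $+$, and the reverse otherwise. These conditions are solvable exactly when the subspace
$$Y=\{(\bar\chi_1\cdot y,\dots,\bar\chi_k\cdot y):y\in E_0\}\subsetneq\R^k$$
meets the corresponding $2^k-2$ open orthants.

Suppose it does, and let $0\ne\nu\in Y^\perp$. Then $Y$ misses every open orthant whose closure contains $\nu$. The two exceptional orthants differ in all $k\ge2$ signs, so $\nu$ has no zero coordinate and has signs $\pm(+,\dots,+,-)$. In particular, $Y^\perp$ is a line. Conversely, the hyperplane orthogonal to such a vector meets all the other orthants. So the conditions, imposed for all $i$, are solvable exactly when
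\begin{equation}\label{E:frame}
\bar\xi_1,\dots,\bar\xi_{k-1}\text{ is a basis of }E_0\quad\text{and}\quad\bar\lambda_i=\sum_{c<k}\kappa_{ic}\bar\xi_c\text{ with all }\kappa_{ic}>0.
\end{equation}

\emph{Affine maps.} Take thresholds $\eta_c$ of colour $c$ for $1<c<k$. There are none if $k=2$. By \eqref{E:frame}, the $\xi_c$ are affine coordinates on $E$, and
$$\lambda_i\cdot p=\phi_i(\xi_1\cdot p)+\sum_{1<c<k}\kappa_{ic}(\xi_c\cdot p-\eta_c),\qquad\text{where }\phi_i(x)=\kappa_{i1}x+b_i.$$
The constants $b_i$ can be chosen freely through the intercepts of the $\lambda_i$. Let $x$ and $\zeta$ be thresholds of colours $1$ and $k$. Then $\phi_i(x)<\zeta$ holds if and only if there is a point $p\in E$ with
$$\xi_1\cdot p>x,\qquad\xi_c\cdot p>\eta_c\ \ (1<c<k),\qquad\lambda_i\cdot p<\zeta.$$
Reversing all these inequalities expresses $\phi_i(x)>\zeta$. We use a new point each time, so every point occurs once in each colour.

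Put $g_i=\phi_0^{-1}\circ\phi_i$. This is the increasing map $x\mapsto a_ix+c_i$, where
$$a_i=\kappa_{i1}/\kappa_{01}\quad\text{and}\quad c_i=(b_i-b_0)/\kappa_{01}.$$
With a new threshold $\zeta$, we can express $x'<g_i(x)$ as $\phi_0(x')<\zeta<\phi_i(x)$. Likewise, we can express $x'<g_i^{-1}(x)$ as $\phi_i(x')<\zeta<\phi_0(x)$.

\emph{Polynomials.} The commutator $\tau=g_{d+1}g_{d+2}g_{d+1}^{-1}g_{d+2}^{-1}$ is the translation by
$$\theta=(a_{d+1}-1)c_{d+2}-(a_{d+2}-1)c_{d+1}.$$
For a monomial $a^\mu$, let $g^\mu=g_1^{\mu_1}g_2^{\mu_2}\cdots$. For any integer $c$, the word $g^\mu\tau^c(g^\mu)^{-1}$ is the translation by $ca^\mu\theta$. Multiplying these words over the terms of a polynomial $P$, we get a word $W_P=\omega_q\cdots\omega_1$ in the $g_i^{\pm1}$ such that
$$W_P(x)=x+P(a)\theta.$$
Take new thresholds $x_0,\dots,x_{q-1}$ of colour $1$, put $x_q=x_0$, and require
$$x_h<\omega_h(x_{h-1})\qquad(1\le h\le q).$$
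The maps $\omega_h$ are increasing, so these conditions imply $x_0<W_P(x_0)$, that is, $P(a)\theta>0$. Conversely, if $P(a)\theta>0$, they are solved by $x_0=0$ and $x_h=\omega_h(x_{h-1})-\eps$ for $0<h<q$, with $\eps>0$ small.

Impose these conditions for each of the polynomials $1$, $a_{d+1}-1$, $P_1,\dots,P_t$. The resulting system $\Sigma$ has size $O(L)$. In any solution, $\theta>0$, and hence
\begin{equation}\label{E:inS}
a_{d+1}>1\quad\text{and}\quad(a_1,\dots,a_d)\in S.
\end{equation}
Conversely, suppose the slopes satisfy \eqref{E:frame} and \eqref{E:inS}. Take $b_{d+2}=1$ and all other $b_i=0$. Then $\theta=(a_{d+1}-1)/\kappa_{01}>0$, so $\Sigma$ has a solution.

Thus $\cS(\Sigma)$ is defined by \eqref{E:frame} and \eqref{E:inS}. It is parametrised by the basis $(\bar\xi_c)$, the point of $S$, and the numbers $a_{d+1}$, $a_{d+2}$, $\kappa_{01}$, and $\kappa_{ic}$ for $c>1$. Each of these numbers ranges independently over an open half-line.
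\end{proof}

\subsection{Universality}

Apply Lemma~\ref{lem:algebra}, Lemma~\ref{lem:threshold}, and Theorem~\ref{thm:transfer} in turn. The network has a reversing edge, so $A\ne B$, and $GL_{k-1}(\R)$ deformation retracts onto the orthogonal group $O(k-1)$. This proves our main result.

\begin{theorem}\label{thm:main}
For every $k\ge2$ there is a constant $C$ with the following property. Let $S$ be a basic set of length at most $L\ge4$, and let $n\ge\log_2L+C\log_2\log_2L$. Then there are triangulations $A\ne B$ of the $n$-cube such that
$$\cC_k(A,B)\simeq\cD_k(A,B)\simeq S\times O(k-1).$$
In particular, a conversion from $A$ to $B$ with $k$ tables exists if and only if $S$ is nonempty. Integer heights inducing $A$ and $B$ can be computed in time polynomial in $2^n$. \qed
\end{theorem}

It is well known that basic sets realise the homotopy types of all finite simplicial complexes. So every finite connected complex is homotopy equivalent to a component of some space of Simpson conversions. By contrast, the tables inducing any one triangulation form a contractible set.

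\subsection{Recognising Feasible Simpson Conversions}

The class $\exists\R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains $\mathrm{NP}$.

\begin{corollary}
Fix $k\ge2$. Deciding whether $\cC_k(A,B)$ is nonempty, given integer heights inducing $A$ and $B$, is $\exists\R$-hard. Deciding whether there are $k$ tables with one prescribed pattern of face diagonals whose sum has another prescribed pattern is $\exists\R$-complete.
\end{corollary}

\begin{proof}
It is $\exists\R$-complete to decide whether there are points in the plane with a prescribed nonzero orientation for every triple \cite{Mnev,Shor}; see \cite[Section~4]{Matousek}. This is a system of strict quadratic inequalities with coefficients $\pm1$. By translation, the coordinates may be taken positive. So it asks whether a basic set of polynomial length is nonempty, and Theorem~\ref{thm:main} reduces it to each of our two problems. The second problem is itself a system of quadratic inequalities of polynomial size.
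\end{proof}

The next two examples show, without any assumption from complexity theory, that the two most natural extensions of the three-dimensional criterion fail.

\begin{example}
For every $n\ge3$ there is an obstruction that no facet detects. Let $U$ consist of $0$, the $e_i$, and the $e_i+e_{i+1}$, with indices modulo $n$. Let $f$ be $1$ at $e_1+e_2$, be $-1$ at the other points $e_i+e_{i+1}$, and vanish elsewhere. Lemma~\ref{lem:pull} gives triangulations $A$ and $B$ for $f$ and $-f$, and Corollary~\ref{cor:parity} shows that $\cC_2(A,B)$ is empty.

A facet contains only a proper subfamily of the $n$ squares in $U$, so the cycle is broken. We can then place each $e_i$ before or after $0$ as these squares require, and insert the points $e_i+e_{i+1}$ to satisfy Theorem~\ref{thm:order}. Multiply the resulting tables by $e^{tw}$, with $t$ large. By Lemma~\ref{lem:pull}, on the facet they induce the restriction of $A$, and their sum induces the restriction of $B$.
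\end{example}

\begin{example}\label{ex:order}
A conversion can be infeasible although all of its reversals can occur together. Apply Theorem~\ref{thm:main} with $k=2$ and $S$ empty. The face diagonals of $A$ and $B$ differ exactly on the squares of the reversing edges. In Lemma~\ref{lem:threshold}, list first the groups of the nodes $j$ and $m_-$, then those of the nodes $u$, and then the rest. Every reversing edge points forward, and such a listing still exists after splitting. Let the first coordinate of $p_v$ decrease along the list, and give the nodes of the $i$th group the vector $(1,0)+i\eps\one$. For small $\eps>0$ this satisfies every reversing edge. By \eqref{E:dict}, some pair of tables exhibits all the reversals.
\end{example}

\section{Sample Sizes, Frequency \& Future Work}\label{S:freq}

\subsection{The Rarest Simpson Conversions}

Fix $k\ge2$. Let $M_k(n)$ be the least $M$ such that every nonempty $\cC_k(A,B)$ in dimension $n$ contains integer tables with total count at most $M$. As in \cite{PP} and \cite{LS}, we may also draw the $k2^n$ entries uniformly from the probability simplex. Let $\pi_k(n)$ be the least nonzero probability of a set $\cC_k(A,B)$. The next theorem shows how badly random search can fail in high dimensions.

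\begin{theorem}
There is a constant $C=C(k)$ such that, for all large $n$, both $\log_2\log_2M_k(n)$ and $\log_2\log_2(1/\pi_k(n))$ lie between $2^n/n^C$ and $2^nn^C$.
\end{theorem}

\begin{proof}
For the lower bounds, let $S$ be defined by $a_1>2$ and $a_{i+1}>a_i^2$ for $i<d$. Its length is $O(d)$, so Theorem~\ref{thm:main} applies with $d\ge2^n/n^{O(1)}$ and gives a nonempty set $\cC_k(A,B)$. For each element of this set, \eqref{E:dict} determines forms $\xi_c$ and $\lambda_i$ satisfying \eqref{E:frame} and \eqref{E:inS}. Put $D(\lambda)=\det(\one,\lambda,\xi_2,\dots,\xi_{k-1})$. Then $D(\lambda_i)=\kappa_{i1}D(\xi_1)\neq0$, so
\begin{equation}\label{E:big}
D(\lambda_d)/D(\lambda_0)=a_d>2^{2^{d-1}}.
\end{equation}
The coordinates of the forms are ratios of table entries. If the entries are integers at most $M$, then $|D(\lambda_d)|\le k!\,M^k$ and $|D(\lambda_0)|\ge M^{-k^2}$. Hence $\log_2\log_2M\ge d-O(1)$.

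Since $\cC_k(A,B)$ is a cone, its probability can be computed with independent standard exponential entries. The nodes representing the forms lie in different groups. So the coordinates of the forms are independent, each with density $(1+x)^{-2}$ on $\R_+$. Condition on the $\xi_c$, and rescale the linear function $D$, which is almost surely nonzero, so that its largest coefficient has absolute value $1$. Then
$$\Pr\bigl(|D(\lambda_0)|<\delta\bigr)\le2\delta\quad\text{and}\quad\Pr\bigl(|D(\lambda_d)|>1/\delta\bigr)\le k^2\delta.$$
With $\delta=2^{-2^{d-2}}$, the event \eqref{E:big} has probability at most $(k^2+2)\delta$. This bounds $\pi_k(n)$, because a nonempty open cone has positive probability.

For the upper bounds, we use \cite[Theorem~13.15]{BPR}. It says that a solvable system of strict polynomial inequalities in $V$ variables, of degree at most $K$ and with $T$-bit integer coefficients, has a rational solution of bit size $TK^{O(V)}$. Any $\cC_k(A,B)$ is defined by positivity and by the circuit inequalities for the $F^s$ and for $H$. These are homogeneous, and we may take $V=k2^n$, $K=(n+2)!$, and $T=O(K)$. Clearing denominators gives an integer solution whose total $M$ satisfies $\log_2\log_2M=O(2^nn\log n)$.

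At that solution each defining polynomial is at least $1$, and within distance $1$ its gradient has norm at most $M^{O(K)}$. So $\cC_k(A,B)$ contains a box of side $M^{-O(K)}$ around the solution. It therefore occupies a fraction at least $M^{-O(KV)}$ of the simplex of tuples with total at most $2M$. Since it is a cone, this fraction equals its probability.
\end{proof}

\subsection{Further Questions}

Our constructions need large $n$. They do not bear on the conjecture of \cite{LS} that a three-dimensional conversion occurs with probability $1/450$. It would be interesting to know the first dimension in which the phenomenon of Example~\ref{ex:order} appears. The triangulations we use are also quite special. Is there a simple criterion for conversion between the triangulations induced by two random tables, or between those induced by tables with only pairwise interactions?

\end{document}
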